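# Spring Dynamics for Registering Kinematic Trees: Seven Dimensions Suffice for Generic Data, and Six Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigid point cloud pulled by *virtual springs* generically has only one stable pose, the optimal one. We ask how to obtain such a guarantee for an *articulated* object with known correspondences. The object is a freely floating tree of rigid bodies with ball and hinge joints, without joint limits or collisions, and each body is affinely spanned by its model points. We let the object move in $\mathbb R^D$ while the scene stays in $\mathbb R^3$, and we draw the spring coefficients in the additional directions at random.

For $D\ge7$ and almost every scene, we prove that almost every trajectory converges to a *global minimizer* of the potential energy in $\mathbb R^D$, whatever the number of bodies. If the optimal residual is below a threshold that depends on the model and its weights, this limit is exactly the three-dimensional maximum likelihood pose. The number seven is sharp: for each $3\le D\le6$, some trees have exponentially many spurious local minima, for all scenes close to a noise-free one. More generally, the sharp dimension for bodies of dimension at most $s$ in $\mathbb R^d$, $d\ge2$, is $d+s+1$.

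## 1 Introduction

*Articulated registration* fits a collection of jointed rigid bodies to observed points. It underlies motion capture, hand and body tracking, and the pose estimation of robots. Given model points $x_i$ attached to the bodies, corresponding scene points $y_i\in\mathbb R^d$, and isotropic Gaussian noise of standard deviation $\sigma_i$, the *maximum likelihood estimator* solves

$$
V^\star=\min_{F\in\mathcal M_d^+}\ \sum_{i=1}^N m_i\|F(x_i)-y_i\|^2,\qquad m_i=1/\sigma_i^2. \tag{1}
$$

Here $\mathcal M_d^+$ is the set of poses that move each body by a proper rigid motion and keep all joints closed.

For a single body, Yang [1] interpreted (1) as the energy of virtual springs and conjectured that every suboptimal equilibrium of the damped motion is unstable. Yang, Doran and Slotine [2] proved this for generic clouds. Springs are also used to fit articulated skeletons [3], but there the guarantee fails. A platform whose legs are pulled firmly to the ground behaves like a Stewart–Gough mechanism, which can have forty isolated postures [4].

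An old remedy for such traps is to move in a higher dimension [5, 6]. Algebraically, this is a Burer–Monteiro factorization [7, 8] of a convex relaxation, and related relaxations are used in inverse kinematics [9]. The question is how many dimensions are needed. For generic costs, the general guarantee [10] asks for a dimension of the order of the square root of the number of constraints, which is $\sqrt K$ for $K$ bodies. This order cannot be improved for general costs [11]. Smaller dimensions are known to work for synchronization and for sensor network localization, under assumptions on the measurements [12, 13].

For a tree, chordal matrix completion shows that an optimum of the relaxation *exists* in a bounded dimension [14, 15]. It does not show that the motion finds this optimum. Different branches may occupy different additional directions, so the usual escape through an unused direction [8, 10] need not be available.

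**Contributions.** We determine the required dimension exactly, for the kinematic trees defined in Section 2 with bodies of dimension at most $s$.

Our first result is that $D\ge d+s+1$ suffices, independently of the number of bodies and of the size of the noise. For almost every scene and almost every choice of the additional spring coefficients, almost every trajectory converges to a global minimizer of the energy in $\mathbb R^D$ (Theorem 7). The proof cuts the internal stress at every joint. It then shows, by a dimension count, that the one obstruction to testing the pieces separately does not occur for generic data.

Our second result is that this minimizer is the exact solution of (1) when $V^\star$ is below a threshold determined by the model and its weights. The threshold is explicit for ball joints (Corollary 8).

Our third result is that every dimension $d\le D\le d+s$ fails on some trees, even for arbitrarily small noise (Theorem 9). Thus three-dimensional stick figures need five dimensions in general, and solid bodies need seven.

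Section 2 constructs the dynamical system, Section 3 analyzes its stability, Section 4 proves sharpness, and Section 5 concludes.

## 2 Dynamical Construction for Articulated Registration

**Bodies and joints.** Fix $d\ge2$ and $1\le s\le d$. Body $k\in\{1,\dots,K\}$ is a copy of $\mathbb R^{s_k}$ with $1\le s_k\le s$. It carries model points $x_i$, $i\in I_k$, which we assume *affinely span* it. The weights $m_i>0$ are arbitrary.

The bodies are the vertices of a tree whose edges are the joints. A joint $e$ between bodies $k$ and $l$ identifies isometrically an affine subspace of one with an affine subspace of the other, of dimension $h_e<\min(s_k,s_l)$. Ball joints have $h_e=0$ and hinges have $h_e=1$. In homogeneous coordinates $\hat x=(x,1)$, the inclusion of joint $e$ in body $k$ is an injective matrix $B_{ek}\in\mathbb R^{(s_k+1)\times(h_e+1)}$.

**Fields.** A *field* is a real function that is affine on each body and agrees across the joints. It is a family of row vectors $f=(f_k)$ with

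$$
f(x)=f_k\hat x\ \text{ on body }k,\qquad f_e:=f_kB_{ek}=f_lB_{el}.
$$

Let $\mathcal W$ be the vector space of fields, and let $\mathbf 1$ be the constant field. A field is determined by its values at the model points. Since there are no loops, every affine function on a single body or joint extends to a field. We use the same subscripts for vector-valued fields, whose rows lie in $\mathcal W$.

**State space.** For $D\ge d$, a *pose* is an element $F\in\mathcal W^D$ that is isometric on each body:

$$
F_k=[R_k\ \ t_k],\qquad R_k^{\mathsf T}R_k=I_{s_k}.
$$

Let $\mathcal M_D$ be the set of poses. The physical poses $\mathcal M_d^+\subset\mathcal M_d$ are those with $\det R_k=1$ whenever $s_k=d$.

Root the tree. Once its parent is placed, a body $k$ with parent joint $e$ is placed by choosing $s_k-h_e$ orthonormal vectors orthogonal to the joint. Hence $\mathcal M_D$ is a closed real-analytic submanifold of $\mathcal W^D$, compact modulo translations. Counting solutions of the linearized constraints in the same order gives the same dimension, so

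$$
T_F\mathcal M_D=\{\delta\in\mathcal W^D:\ \delta_k=[A_k\ \ a_k],\ R_k^{\mathsf T}A_k\text{ is skew-symmetric for all }k\}. \tag{2}
$$

Put $r=D-d$. We write $F=(P;Z)$, where $P$ holds the $d$ *physical* rows and $Z$ holds the $r$ *transverse* rows. Similarly, $\delta=(\delta^P;\delta^Z)$.

**Virtual springs and damping.** Point $i$ has mass $m_i$ and is attached to $(y_i;0)$ by a spring. The spring has coefficient $2m_i$ in the physical directions and $2c_i$ in the transverse ones, where

$$
m_i/2\le c_i\le m_i .
$$

The numbers $c_i$ are free parameters of the simulation, and can be drawn independently and uniformly. The potential energy is

$$
V(F)=\sum_i\Big(m_i\|P(x_i)-y_i\|^2+c_i\|Z(x_i)\|^2\Big). \tag{3}
$$

On physical poses, it is exactly the objective of (1).

**Dynamics of the system.** Give $\mathcal M_D$ the kinetic metric $\|\delta\|^2=\sum_i m_i\|\delta(x_i)\|^2$. With damping $\mu>0$, Newton's law with ideal joints reads

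$$
\nabla_{\dot F}\dot F=-\operatorname{grad}V(F)-\mu\dot F. \tag{4}
$$

For one solid body and $D=d=3$, this is the system of [1]. The total energy $H=V+\frac12\|\dot F\|^2$ has compact sublevel sets and satisfies $\dot H=-\mu\|\dot F\|^2$. Therefore every trajectory exists for all positive times and is bounded.

## 3 Stability Analysis

We use three standard tools.

* **Łojasiewicz inequality** [16]. If $h$ is real-analytic near $a$, then $|h-h(a)|^\theta\le C\|\nabla h\|$ near $a$, for some $C>0$ and $\theta\in(0,1)$.
* **Center-stable manifold theorem** [17, Theorem III.7]. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a suitable neighborhood of the fixed point lie in a $C^1$ submanifold of positive codimension.
* **Semialgebraic dimension** [18]. A semialgebraic set is a finite union of smooth semialgebraic manifolds. Its image under a polynomial map is semialgebraic and has no larger dimension. Its own dimension is at most that of the image plus the largest dimension of a fiber.

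Call a pose *second-order critical* if it is a critical point of $V$ on $\mathcal M_D$ with positive semidefinite Hessian. The first proposition combines known arguments from [19] and [20].

**Proposition 1 (Convergence to Equilibria).** *Every trajectory of (4) converges to an equilibrium $(F,0)$. For almost every initial state in $T\mathcal M_D$, the limit $F$ is second-order critical.*

*Proof.* Write $v=\dot F$, $u=\|v\|+\|\operatorname{grad}V\|$ and $H_\epsilon=H+\epsilon\langle\operatorname{grad}V,v\rangle$. Then

$$
\dot H_\epsilon=-\mu\|v\|^2-\epsilon\|\operatorname{grad}V\|^2+\epsilon\operatorname{Hess}V(v,v)-\epsilon\mu\langle\operatorname{grad}V,v\rangle .
$$

On a compact set containing the trajectory, a small $\epsilon>0$ gives $\dot H_\epsilon\le-au^2$ with $a>0$. On the same set, $\|\nabla H_\epsilon\|$ and the speed of the state are both $O(u)$.

Let $\bar H$ be the value of $H_\epsilon$ at a limit point. Unless the trajectory is stationary, the Łojasiewicz inequality bounds the speed near that point by a constant times $-\frac{d}{dt}(H_\epsilon-\bar H)^{1-\theta}$. The length traveled in this neighborhood after a late time is therefore arbitrarily small. So the trajectory converges, and its limit is an equilibrium.

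If the Hessian at an equilibrium has an eigenvalue $-\kappa<0$, the linearized system has an eigenvalue $z>0$ with $z^2+\mu z=\kappa$. Apply the center-stable manifold theorem to the time-one map, and cover all such equilibria by countably many of the resulting neighborhoods. A trajectory converging to one of them eventually lies in one of countably many null sets. The preimages of these sets under iterates of the time-one map are also null. ∎

### 3.1 Stress at an Equilibrium

Write (3) as

$$
V=U(P)+\sum_i c_i\|F(x_i)\|^2,\qquad U(P)=\sum_i\Big(m_i\|P(x_i)-y_i\|^2-c_i\|P(x_i)\|^2\Big).
$$

Let $F$ be a critical point. By (2), there are symmetric matrices $\Lambda_k$ such that $F$ is an unconstrained critical point of $V+\sum_k\operatorname{tr}(\Lambda_kR_k^{\mathsf T}R_k)$ on $\mathcal W^D$. Define the *stress form* on $\mathcal W$ by

$$
S(f,g)=\sum_k f_kS_kg_k^{\mathsf T},\qquad
S_k=\sum_{i\in I_k}c_i\hat x_i\hat x_i^{\mathsf T}+\begin{bmatrix}\Lambda_k&0\\0&0\end{bmatrix}, \tag{5}
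$$

and extend it to vector-valued fields by summing over rows. The Lagrangian is $U(P)+S(F,F)$. Its stationarity and the definition of $S$ give, for all $g\in\mathcal W$ and $\dot P\in\mathcal W^d$,

$$
\sum_kZ_kS_kg_k^{\mathsf T}=0,\qquad dU(\dot P)=-2S(P,\dot P),\qquad S(\mathbf 1,g)=\sum_ic_ig(x_i). \tag{6}
$$

The Lagrangian is quadratic, and it differs from $V$ by a constant on $\mathcal M_D$. Hence every pose $F'$ satisfies

$$
V(F')-V(F)=Q(F'-F),\qquad Q(\delta)=S(\delta,\delta)+\sum_i(m_i-c_i)\|\delta^P(x_i)\|^2. \tag{7}
$$

In particular, the Hessian at $F$ is the restriction of $2Q$ to $T_F\mathcal M_D$. Moreover, since $c_i\le m_i$, the pose $F$ is a global minimizer if $S$ is positive semidefinite on $\mathcal W$.

We will repeatedly use the following tangent vectors.

**Lemma 2 (Moving a Joint).** *Let $F$ be a pose and $e$ a joint. If $M\in\mathbb R^{r\times(h_e+1)}$ satisfies $Z_e^{\mathsf T}M=0$, then some $\delta\in T_F\mathcal M_D$ has $\delta^Z_e=M$.*

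*Proof.* Write $F_e=[R\ \ t]$ and $(0;M)=[A\ \ a]$. Then $R^{\mathsf T}R=I$ and $R^{\mathsf T}A=0$. The field

$$
\delta(x)=(AR^{\mathsf T}-RA^{\mathsf T})(F(x)-t)+a
$$

is an infinitesimal rigid motion of the whole tree, and $\delta_e=[A\ \ a]$. ∎

Different families $(S_k)$ can represent the same form on $\mathcal W$. The next result uses this freedom to balance each body separately.

**Proposition 3 (Splitting the Stress).** *Let $r\ge s+1$ and let $F$ be second-order critical. Then the form $S$ can be represented by symmetric matrices $S_k$ with $Z_kS_k=0$ for every $k$.*

*Proof.* Start from (5). Fix a joint $e$, and let $\mathcal T_e$ be the branch on the side of $e$ away from the root.

*The force through the joint.* If $g\in\mathcal W$ vanishes on $e$, then its restriction to $\mathcal T_e$, extended by zero, is again a field. By (6), the sum below therefore depends only on $g_e$. So there is a matrix $\Phi_e\in\mathbb R^{r\times(h_e+1)}$ with

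$$
\sum_{k\in\mathcal T_e}Z_kS_kg_k^{\mathsf T}=\Phi_eg_e^{\mathsf T}\qquad\text{for all }g\in\mathcal W. \tag{8}
$$

Applying (8) to the rows of $Z$ shows that $\Phi_eZ_e^{\mathsf T}$ is symmetric.

*The range of $\Phi_e$.* Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto $(\operatorname{range}Z_e)^\perp$. We claim that $\Pi\Phi_e=0$. Symmetry gives $\Pi\Phi_eZ_e^{\mathsf T}=\Pi Z_e\Phi_e^{\mathsf T}=0$, which proves the claim if $Z_e$ is injective.

Otherwise $\operatorname{rank}Z_e\le h_e\le s-1$, so $\operatorname{rank}\Pi\ge2$. Take any skew-symmetric $\Omega=\Pi\Omega\Pi$. Let $\eta_k=(0;\Omega Z_k)$ on $\mathcal T_e$ and $\eta_k=0$ elsewhere. Since $\Omega Z_e=0$, this is a tangent vector; it spins the branch about the joint. By (8), the bilinear form of $Q$ satisfies

$$
Q(\eta,\delta)=\operatorname{tr}\big(\Omega\Phi_e(\delta_e^Z)^{\mathsf T}\big).
$$

In particular, $Q(\eta)=0$. Since $Q$ is positive semidefinite on the tangent space, $Q(\eta,\delta)=0$ for every tangent $\delta$. Lemma 2 provides such a $\delta$ with $\delta_e^Z=\Omega\Phi_e$, and hence $\Omega\Phi_e=0$. This holds for every such $\Omega$. As $\operatorname{rank}\Pi\ge2$, the claim follows.

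*Redistribution.* With $^+$ denoting the pseudoinverse, set

$$
T_e=Z_e^+\Phi_e+(Z_e^+\Phi_e)^{\mathsf T}-Z_e^+\Phi_eZ_e^{\mathsf T}(Z_e^+)^{\mathsf T}.
$$

By the claim and the symmetry of $\Phi_eZ_e^{\mathsf T}$, the matrix $T_e$ is symmetric and $Z_eT_e=\Phi_e$. For each joint $e$, with child $k$ and parent $l$, subtract $B_{ek}T_eB_{ek}^{\mathsf T}$ from $S_k$ and add $B_{el}T_eB_{el}^{\mathsf T}$ to $S_l$. This leaves the form on $\mathcal W$ unchanged.

Before the modification, (8) gives, for a body $k$ with parent joint $e$ and child joints $e'$,

$$
Z_kS_kg_k^{\mathsf T}=\Phi_eg_e^{\mathsf T}-\sum_{e'}\Phi_{e'}g_{e'}^{\mathsf T}.
$$

At the root, the first term is absent by (6). The modification cancels the right-hand side exactly. Since $g_k$ is arbitrary, the new matrices satisfy $Z_kS_k=0$. ∎

### 3.2 Characterization of Equilibria

We now want to deform one part of the tree while the other parts follow rigidly. One kind of pose obstructs this.

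**Definition 4 (Pinched Pose).** A pose is *pinched* if there are a joint $e$ and an adjacent body $k$ such that $Z_e$ is not injective and $\operatorname{rank}Z_k>\operatorname{rank}Z_e$.

For a ball joint, this means that the joint lies in the physical space while an adjacent body does not.

**Proposition 5 (Optimality without Pinching).** *Let $r\ge s+1$. Every second-order critical pose that is not pinched is a global minimizer of $V$ on $\mathcal M_D$.*

*Proof.* Take the matrices $S_k$ of Proposition 3. Cut every joint at which $Z_e$ is injective, and call the resulting subtrees *clusters*. Since the pose is not pinched, all matrices $Z_k$ in a cluster $\mathcal C$ have the same range $L\subset\mathbb R^r$. We show that

$$
\sum_{k\in\mathcal C}f_kS_kf_k^{\mathsf T}\ge0\qquad\text{for all }f\in\mathcal W. \tag{9}
$$

Suppose first that $L=\mathbb R^r$. Each $Z_k$ in the cluster has rank $r$ and at most $s+1\le r$ columns, so it is injective. Then $S_k=0$, and (9) holds.

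Otherwise, choose a unit vector $\nu\perp L$ and put $\delta_k=(0;\nu f_k)$ on $\mathcal C$. At a joint $e$ leaving $\mathcal C$, the matrix $Z_e$ is injective and its range lies in $L$. So there is $w_e\in L$ with $w_e^{\mathsf T}Z_e=f_e$. On all bodies beyond $e$, put

$$
\delta_k=\big(0;(\nu w_e^{\mathsf T}-w_e\nu^{\mathsf T})Z_k\big).
$$

The two definitions agree on $e$, and the branches beyond different joints are disjoint. Condition (2) holds on $\mathcal C$ because $\nu^{\mathsf T}Z_k=0$, and elsewhere because each branch rotates rigidly. Thus $\delta$ is tangent.

The bodies outside $\mathcal C$ contribute nothing to $Q(\delta)$, because $Z_kS_k=0$. Hence $Q(\delta)$ equals the left-hand side of (9), which is therefore nonnegative.

Summing (9) over the clusters shows that $S$ is positive semidefinite. By (7), $F$ is a global minimizer. ∎

It remains to exclude pinching. As in [10], we count dimensions. Here the count concerns a single joint and one adjacent body, rather than the rank of the whole pose.

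**Proposition 6 (Pinching Is Exceptional).** *Let $r\ge s+1$, and fix the model and the weights $m_i$. There is a semialgebraic null set $\mathcal E\subset\mathbb R^{dN}\times\mathbb R^N$ such that, for $(y,c)\notin\mathcal E$, no second-order critical pose is pinched.*

*Proof.* *Reduced coordinates.* Put $\Psi(F)=(P,q)$, where $q(x)=\|F(x)\|^2$. On each body, $q(x)-\|x\|^2$ is affine, so the functions $q$ of two poses differ by a field. Hence $\Psi$ takes values in an affine space $\mathcal A$ with direction space $\mathcal W^d\times\mathcal W$.

For $\xi=(P,q)\in\mathcal A$, define symmetric matrices $G_k(\xi)$ and $G_e(\xi)$ by

$$
\hat x^{\mathsf T}G_k\hat x=q(x)-\|P(x)\|^2\ \text{ on body }k,\qquad G_e=B_{ek}^{\mathsf T}G_kB_{ek}.
$$

At $\xi=\Psi(F)$, we have $G_k=Z_k^{\mathsf T}Z_k$ and $G_e=Z_e^{\mathsf T}Z_e$. The energy extends to $\mathcal A$ as $V(\xi)=U(P)+\sum_ic_iq(x_i)$, with differential

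$$
dV_\xi(\dot P,\dot q)=\sum_i\Big(2\big((m_i-c_i)P(x_i)-m_iy_i\big)\cdot\dot P(x_i)+c_i\dot q(x_i)\Big).
$$

Fields are determined by their values at the model points. So, for fixed $\xi$, the affine map $(y,c)\mapsto dV_\xi$ is *onto* the space of covectors: first choose $c$ to match the $\dot q$ part, and then choose $y$ to match the $\dot P$ part.

For any symmetric matrices $S_k$ representing a form $S$, we have

$$
\sum_k\operatorname{tr}(S_k\,dG_k)=S(\mathbf 1,\dot q)-2S(P,\dot P).
$$

By (6) and Proposition 3, a second-order critical pose with $\Psi(F)=\xi$ therefore satisfies

$$
dV_\xi\in\mathcal S(\xi):=\Big\{\sum_k\operatorname{tr}(S_k\,dG_k):\ S_k=S_k^{\mathsf T},\ G_k(\xi)S_k=0\Big\}. \tag{10}
$$

*Covectors normal to the pinched set.* The image of the pinched poses under $\Psi$ is semialgebraic and does not depend on $(y,c)$. Split it into finitely many smooth semialgebraic manifolds on which all $G_e$ have constant rank. Let $\mathcal N$ be one of them, and let $\xi=\Psi(F)\in\mathcal N$ with $F$ pinched.

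If a smooth curve of positive semidefinite matrices satisfies $G(0)a=0$, then $a^{\mathsf T}\dot G(0)a=0$. Each $S_k$ in (10) is a linear combination of matrices $aa^{\mathsf T}$ with $a\in\ker G_k$. It follows that $\mathcal S(\xi)$ annihilates both $T_\xi\mathcal N$ and $d\Psi(T_F\mathcal M_D)$.

Pinching supplies one more normal covector. Take $e$ and $k$ as in Definition 4. Choose $a\neq0$ with $Z_ea=0$, and choose $b$ such that $\zeta=Z_kb$ is nonzero and orthogonal to $\operatorname{range}Z_e$. Define

$$
\ell=b^{\mathsf T}(dG_k)B_{ek}a .
$$

Along a smooth curve in $\mathcal N$ through $\xi$, constant rank lets us extend $a$ to a smooth vector $a(t)\in\ker G_e(t)$. Since $G_k(t)\succeq0$, we get $G_k(t)B_{ek}a(t)=0$. Differentiating at $t=0$ gives

$$
\ell(\dot\xi)=-b^{\mathsf T}G_kB_{ek}\dot a=-\zeta^{\mathsf T}Z_e\dot a=0.
$$

So $\ell$ annihilates $T_\xi\mathcal N$. On the other hand, Lemma 2 gives a tangent vector $\delta$ with $\delta_e^Z=\zeta a^{\mathsf T}$, and

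$$
\ell(d\Psi\,\delta)=\zeta^{\mathsf T}\delta_e^Za=\|\zeta\|^2\|a\|^2\ne0.
$$

Thus $\ell\notin\mathcal S(\xi)$. Consequently, $\mathcal S(\xi)$ has codimension at least $\dim\mathcal N+1$ in the space of covectors.

*The count.* By surjectivity, for each $\xi\in\mathcal N$ the parameters $(y,c)$ satisfying (10) form an affine space of codimension at least $\dim\mathcal N+1$. The semialgebraic set of all such triples $(\xi,y,c)$ therefore has dimension at most $(d+1)N-1$. Its projection to the parameters is a null set. Let $\mathcal E$ be the union of these finitely many projections. ∎

### 3.3 Global Convergence

**Theorem 7 (Global Convergence).** *Fix a kinematic tree as in Section 2, with bodies of dimension at most $s$ and any weights $m_i>0$. Let $D\ge d+s+1$. For almost every $(y,c)\in\mathbb R^{dN}\times\prod_i[m_i/2,m_i]$:*

1. *every equilibrium of (4) that does not globally minimize $V$ on $\mathcal M_D$ is linearly unstable;*
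2. *from almost every initial state, the trajectory converges to rest at a global minimizer of $V$ on $\mathcal M_D$.*

*Proof.* Let $(y,c)\notin\mathcal E$. By Propositions 5 and 6, every second-order critical pose is a global minimizer. Every other critical pose has a negative Hessian eigenvalue, and so is linearly unstable as in the proof of Proposition 1. That proposition also gives the second statement. ∎

Under Gaussian noise and uniformly drawn $c_i$, the condition on $(y,c)$ holds with probability one. The condition on the initial state holds with probability one after an arbitrarily small random perturbation of the pose and velocity that has a density on $T\mathcal M_D$.

Since $\mathcal M_d^+\subset\mathcal M_D$, the limiting energy in Theorem 7 is a lower bound for $V^\star$, and a limit that is a physical pose solves (1). We now give a condition under which the limit is physical. Let $\bar x_k$ be the center of mass of body $k$, and put

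$$
\lambda=\min_k\lambda_{\min}\Big(\sum_{i\in I_k}m_i(x_i-\bar x_k)(x_i-\bar x_k)^{\mathsf T}\Big)>0.
$$

**Corollary 8 (Maximum Likelihood Pose).** *There is $\kappa>0$, depending only on $d$, the model and its weights, with the following property. If $V^\star<\lambda^2/(4\kappa^2)$, then (1) has a unique solution, and it is the unique minimizer of $V$ on every $\mathcal M_D$. Under the hypotheses of Theorem 7, almost every trajectory then converges to it.*

*If all joints are ball joints, one can take $\kappa=\rho\,(\sum_im_i)^{1/2}$, where the model points and joints of each body lie in a ball of radius $\rho$.*

*Proof.* Let $F$ solve (1). It is critical on $\mathcal M_d$, so it has multipliers satisfying

$$
\sum_im_i(F(x_i)-y_i)\cdot\delta(x_i)+\sum_k\operatorname{tr}(\Lambda_kR_k^{\mathsf T}A_k)=0 \tag{11}
$$

for all $\delta\in\mathcal W^d$, where $A_k$ is the linear part of $\delta_k$. Since $Z=0$, the same multipliers make $F$ critical on $\mathcal M_D$, and (7) applies.

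By (2), the linear system (11) for $(\Lambda_k)$ has constant rank. Its coefficients depend continuously on $(R_k)$, which ranges over a compact set. Its least-norm solution therefore satisfies $\|\Lambda_k\|_{\rm op}\le\kappa\sqrt{V^\star}$, with $\kappa$ independent of the scene.

For ball joints, let $a$ be a unit eigenvector of $\Lambda_k$, and let $x_0$ be the center of the ball of body $k$. Take $\delta(x)=R_kaa^{\mathsf T}(x-x_0)$ on that body, and extend it by a constant along each attached branch. Then $\|\delta(x_i)\|\le\rho$ for all $i$. By (11) and the Cauchy–Schwarz inequality, $|a^{\mathsf T}\Lambda_ka|\le\rho(\sum_im_i)^{1/2}\sqrt{V^\star}$, which gives the stated $\kappa$.

In either case $\|\Lambda_k\|_{\rm op}<\lambda/2$. Every field satisfies

$$
\sum_{i\in I_k}c_if(x_i)^2\ge\frac\lambda2\|\nabla f_k\|^2.
$$

By (5), $S(f,f)>0$ for nonconstant $f$. The same is immediate for nonzero constant $f$. Hence (7) gives $V(F')>V(F)$ for every pose $F'\ne F$. ∎

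## 4 Spurious Equilibria in Lower Dimensions

We now show that no smaller dimension works for all trees, even at the noise levels covered by Corollary 8.

**Theorem 9 (Sharpness).** *Let $d\le D\le d+s$ and $n\ge1$. There is a weighted tree with ball joints and at most $(s+1)(d+1)n$ bodies, all of dimension $s$, together with a noise-free scene $y^\circ$, such that the following holds for all $y$ near $y^\circ$ and all $c\in\prod_i[m_i/2,m_i]$.*

*There are $2^n-1$ disjoint open regions of $\mathcal M_D$, each containing a local minimizer of $V$ and having no global minimizer in its closure. Each region traps the trajectories of a nonempty open set of initial states. For $D=d$, the regions can be taken in $\mathcal M_d^+$.*

*Proof.* We build a platform with two sets of postures that cannot be joined in $\mathbb R^D$.

*Two placements of the platform.* Regard $\mathbb R^s\subset\mathbb R^d\subset\mathbb R^D$, with standard basis $\mathbf e_1,\dots,\mathbf e_D$, and recall that $r=D-d\le s$. Writing $x=(x^1,\dots,x^s)$, consider

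$$
F^0(x)=x,\qquad F^1(x)=\mathbf e_1+\sum_{a\le r}x^a\mathbf e_{d+a}+\sum_{r<a\le s}x^a\mathbf e_a.
$$

For any placement $F=(P;Z)$ of the platform and $y\in\mathbb R^d$, put

$$
b_F(x,y)=\|F(x)-y\|^2-\|x-y\|^2=q(x)-\|x\|^2-2y\cdot(P(x)-x).
$$

This function is affine in each of $x$ and $y$, and it determines $P$ and $q$. Let $\Delta=b_{F^1}$.

We claim that a biaffine function $b$ vanishing on $\{\Delta=0,\ y\ne x\}$ is a multiple of $\Delta$. For the dense set of $x$ with $P^1(x)\ne x$, the zeros of $\Delta(x,\cdot)$ form a hyperplane. Since $d\ge2$, the function $b(x,\cdot)$ vanishes on all of it, and so is proportional to $\Delta(x,\cdot)$.

View $b$ and $\Delta$ as linear maps from $\hat x$ to affine functions of $y$. By continuity and homogeneity, their values are linearly dependent for every $\hat x$. The map $\Delta$ has rank at least two. Indeed, its constant term and the coefficient of the first coordinate of $y$ are $1$ and $2(x^1-1)$ if $r\ge1$, and they are $1+2x^1$ and $-2$ if $r=0$. Comparing the proportionality factors at two vectors with independent images and at their sum shows that the factor is constant. This proves the claim.

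Biaffine functions form a space of dimension $(s+1)(d+1)$. We can therefore select fewer than $(s+1)(d+1)$ pairs $(u_j,v_j)$, with $u_j\ne v_j$ and $\Delta(u_j,v_j)=0$, such that only multiples of $\Delta$ vanish at all of them.

*The legs.* At each point $u_j$ of the platform, attach an $s$-dimensional body by a ball joint. Give this leg a model point, its *foot*, at distance $\|u_j-v_j\|$ from the joint, with scene point $v_j$. Both $F^0$ and $F^1$ extend to poses with all feet on their targets. We choose the extension of $F^0$ to be physical, and also that of $F^1$ when $D=d$.

Whenever all feet are on their targets, the platform satisfies $b_F=\tau\Delta$ for a number $\tau$ that depends continuously on the pose. Then $(P,q)=(1-\tau)(P^0,q^0)+\tau(P^1,q^1)$, and so

$$
\|Z(x)\|^2=\tau\sum_{a\le r}(x^a)^2+\tau(1-\tau)\Big\|\mathbf e_1-\sum_{a\le r}x^a\mathbf e_a\Big\|^2.
$$

For $0<\tau<1$, the right-hand side is a quadratic form in $\hat x$ of rank $r+1$. This is impossible, because $Z$ has only $r$ rows. The poses with all feet on their targets thus split into two nonempty compact sets, given by $\tau\le0$ and $\tau\ge1$.

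*Many platforms.* Take $n$ copies of this construction, with the same targets. Connect consecutive copies by a ball joint at their first feet. The result is a tree. Its set $\mathcal Z$ of poses with all feet on their targets splits into $2^n$ disjoint nonempty compact pieces. When $D=d$, we work within $\mathcal M_d^+$, which is open and closed in $\mathcal M_d$. Choose bounded open neighborhoods $O_1,\dots,O_{2^n}$ of the pieces, with disjoint closures.

Add model points of weight one that span each body. Let $y^\circ$ be the scene generated by the physical pose $F^\circ$ in which every platform is at $F^0$. Give all feet a common weight $m$.

For the scene $y^\circ$, the energy on $\mathcal Z$ is less than a constant $\beta$ that does not depend on $m$ or $c$. On the compact boundaries $\partial O_j$, the total squared distance of the feet from their targets is bounded away from zero. So we can fix $m$ large enough that $V>\beta$ there, for all admissible $c$. Also, $F^\circ$ is the only pose of zero energy. Hence $V>V(F^\circ)$ on each of the $2^n-1$ closures $\overline{O_j}$ that do not contain $F^\circ$.

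By compactness, all these strict inequalities persist for $y$ near $y^\circ$, uniformly in $c$. Each of the $2^n-1$ regions then contains a local minimizer, and its closure contains no global one. The states with pose in $O_j$ and total energy below $\beta$ form a nonempty open set. Their trajectories never reach $\partial O_j$, because the total energy does not increase. ∎

**Closed loops.** The tree assumption cannot simply be dropped. For every $D\ge2$, there is an infinitesimally rigid bipartite framework of unit bars in $\mathbb R^D$ [21]. Use the endpoints of its bars as model points. Sending its two vertex classes to the ends of a unit segment gives a physical pose, which we take as the scene. The poses congruent to the rigid realization form an open and closed set that does not contain this folded pose, so no continuous motion leads from them to the optimum. Thus no fixed dimension suffices for all mechanisms with loops.

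## 5 Conclusions

We have shown that $d+s+1$ is the smallest dimension in which the spring dynamics of every kinematic tree in our class converges to a global energy minimum, for almost all scenes, transverse coefficients and initial states. This dimension does not depend on the number of bodies. When the optimal residual is below the threshold of Corollary 8, the object returns to the physical space and settles at the maximum likelihood pose. With one dimension fewer, exponentially many traps can occur at arbitrarily small noise.

The analysis gives no rate of convergence, and it does not decide whether the exceptional null set in Theorem 7 is needed. Above the threshold of Corollary 8, the limit need not be a physical pose. Joint limits and mechanisms with a bounded number of loops are natural next cases.
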